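# Sharp dimension bounds for uniformly pseudo-monotone operators with modulus less than two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform pseudo-monotonicity with modulus $q\in[1,2]$ is known to give linear convergence of an adaptive forward-backward-forward algorithm. In this paper, we determine on how large a set this property can hold when $q<2$. In $\mathbb R^n$, $n\ge2$, the largest Hausdorff dimension of the domain of such an operator is $\max\{n-1,\ n-(n-1)(2-q)/q\}$, with a transition at $q=2-2/n$. In particular, a convex domain must lie in a line. For operators defined on an open set, we also find the largest dimension of the set of points at which the property holds. We do so for monotone operators, for locally bounded operators, and for every Hölder exponent. All the bounds are attained.

## 1. Introduction

Let $\mathbb H$ be a Euclidean space of dimension $n\ge2$. An operator $T\colon\mathbb H\to2^{\mathbb H}$ is *uniformly pseudo-monotone with modulus* $q\ge1$ if there is $\nu>0$ such that, for all $(z,\hat z)$ and $(y,\hat y)$ in its graph,
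$$
\langle\hat z,y-z\rangle\ge0\quad\Longrightarrow\quad\langle\hat y,y-z\rangle\ge\frac\nu2\|y-z\|^q. \tag{1}
$$
Setting $\nu=0$ gives pseudo-monotonicity, and $q=2$ gives strong pseudo-monotonicity [10]. Chorobura, Necoara and Pesquet [5, Theorem 3] prove that their algorithm for $0\in A\bar z+B\bar z+C\bar z$ converges linearly when $A+B+C$ satisfies (1) with $q\in[1,2]$. Our goal is to understand the range $q<2$: at how many points can (1) hold, and how does the answer depend on the regularity of the operator?

*Previous work.* The modulus of a uniformly convex function is at most quadratic near zero [13]. Likewise, subdividing a segment shows that a uniformly monotone operator with modulus $q<2$ has no segment in its domain. For $1<q<2$, its inverse is Hölder continuous with exponent $1/(q-1)$, so its domain has dimension at most $n(q-1)$. Neither argument applies to (1). The implication cannot be summed along a segment, and it says nothing about pairs for which the premise fails in both orders.

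The closest dimension estimates concern monotone operators and convex functions. Singular sets of monotone operators are studied in [1], and the dimension of the set where a convex function has a given pointwise Hölder exponent is studied in [4]. For pseudo-monotone and quasi-monotone operators, generic regularity results are given in [2, 8]. Monotonicity conditions imposed at a single point appear in [11] and in the remark following [5, Theorem 3]. We know of no earlier dimension bound for (1).

*Contributions.* For $q\in[1,2[$ and $\kappa\in[1,q]$, define
$$
\Delta(\kappa)=\min\Big\{\kappa+(n-1)(q-1),\ \ n-\frac{(n-1)(2-q)}{\kappa}\Big\}. \tag{2}
$$
This function is strictly increasing in $\kappa$, and $\Delta(1)=1+(n-1)(q-1)$. Our results are the following.

(i) *Domains:* The domain of a uniformly pseudo-monotone operator with modulus $q<2$ has dimension at most $\max\{n-1,\Delta(q)\}$. No continuity, boundedness or measurability is assumed (Theorem 2).

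(ii) *Operators on open sets:* For a locally bounded operator, the points $z$ at which (1) holds locally form a set of dimension at most $\Delta(q)$. For a maximally monotone operator, the bound is $\Delta(1)$. Under the generalized Lipschitz condition of [5] with exponent $\mu\le2(q-1)$, it is $\Delta(\min\{q,2(q-1)/\mu\})$. For larger $\mu$ the set is empty (Theorem 1).

(iii) *Sharpness:* Every one of these bounds is attained by a pseudo-monotone operator (Theorem 3 and Corollary 2). For instance, when $n=2$ and $q=3/2$, the optimal value in (ii) is $3/2$ for monotone operators and $5/3$ for pseudo-monotone ones.

The proof of (i) is a multiscale counting argument inspired by Furstenberg's dimension conservation principle [7]. It also uses Minty's change of variables [12]. In (iii) we randomize a series in order to compute a dimension, as Hunt [9] does for Weierstrass functions.

## 2. Background

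We write $d=n-1$ and $s(\kappa)=\kappa+d(q-1)$, so that
$$\Delta(\kappa)=\min\{s(\kappa),\ d+(s(\kappa)-d)/\kappa\}.$$
The closed ball of center $z$ and radius $\rho$ is $\mathbb B(z,\rho)$, and $\mathcal N_Q$ is the normal cone to a closed convex set $Q$. The symbol $\lesssim$ hides a constant independent of the points and scales under consideration.

We denote by $\dim_H$, $\dim_P$ and $\overline{\dim}_B$ the Hausdorff, packing and upper box dimensions. We use the following facts from [6].

- One has $\dim_H\le\dim_P\le\overline{\dim}_B$, and the first two are countably stable.
- One has $\dim_H(E\times F)\ge\dim_HE+\dim_HF$.
- If a compact set carries a nonzero finite measure $\pi$ with $\iint\|z-z'\|^{-\beta}\,d\pi\,d\pi<\infty$, then its Hausdorff dimension is at least $\beta$.

If $T$ is maximally monotone, its resolvent $J_T=(\operatorname{Id}+T)^{-1}$ is everywhere defined and nonexpansive, and $T$ is locally bounded on $\operatorname{int}\operatorname{dom}T$. Moreover, $T+\mathcal N_Q$ is maximally monotone whenever $Q$ meets $\operatorname{int}\operatorname{dom}T$; see [3].

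In orthonormal coordinates we write $z=(x,t)\in\mathbb R^d\times\mathbb R$. An *element* is a triple $g=(x,t,p)$ with $p\in\mathbb R^d$. It represents the point $z$ together with the hyperplane of slope $p$ through $z$. For two elements, set
$$
D(g,g')=t'-t-\langle p,x'-x\rangle .
$$
Then $\langle(p,-1),z'-z\rangle=-D(g,g')$ and $\langle(p',-1),z'-z\rangle=D(g',g)$. Direct expansion gives the usual identities of a Bregman distance:
$$
D(g,g')+D(g',g)=\langle p'-p,x'-x\rangle, \tag{3}
$$
$$
D(g,g'')=D(g,g')+D(g',g'')+\langle p'-p,x''-x'\rangle. \tag{4}
$$
In particular, for every element $g_0$,
$$
|D(g,g')|\le|D(g_0,g')-D(g_0,g)|+\|p-p_0\|\,\|x'-x\|. \tag{5}
$$

A *plate* of width $\delta$, thickness $\tau$ and slope $p_0$ is a set of the form
$$\{(x,t):\|x-x_0\|\le\delta,\ |t-t_0-\langle p_0,x-x_0\rangle|\le\tau\}.$$

**Lemma 1.** *Let $\kappa\ge1$ and $s\ge0$. Suppose that, for all small $\delta>0$, a set $E$ is covered by $\lesssim\delta^{-s}$ plates of width $\lesssim\delta$, thickness $\lesssim\delta^\kappa$ and bounded slope. Then $\overline{\dim}_BE\le\min\{s,\ d+(s-d)/\kappa\}$.*

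*Proof.* Each plate has diameter $\lesssim\delta$, which gives the first bound. Each plate is also covered by $\lesssim\delta^{-d(\kappa-1)}$ balls of radius $\delta^\kappa$, which gives the second. ∎

## 3. Assumptions and examples

From now on, $q\in[1,2[$. We first give a pointwise form of (1).

**Definition 1.** A point $z$ belongs to $\Sigma_q(T)$ if there exist $\hat z\in Tz$, $\nu>0$ and $R>0$ such that (1) holds for every $y\in\mathbb B(z,R)$ and every $\hat y\in Ty$.

If $T$ is uniformly pseudo-monotone with modulus $q$, then $\Sigma_q(T)=\operatorname{dom}T$. Also, $\Sigma_q(T)\subset\Sigma_{q'}(T)$ when $q\le q'$.

**Remark 1.** Let $A\colon\mathbb H\to\mathbb H$. Then $\bar z\in\Sigma_q(A)$ exactly when every problem $0\in Az+\mathcal N_Qz$ solved by $\bar z$ satisfies, for $y$ near $\bar z$,
$$\langle\hat y,y-\bar z\rangle\gtrsim\|y-\bar z\|^q\qquad\text{for all }\hat y\in Ay+\mathcal N_Qy .$$
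Indeed, every such $Q$ lies in $\{y:\langle A\bar z,y-\bar z\rangle\ge0\}$, and this set is itself a possible choice of $Q$. The displayed inequality is the local form of the growth condition used in the proof of [5, Theorem 3].

Besides arbitrary operators, we consider three classes.

**Assumption 1.** The set $\Omega\subset\operatorname{dom}T$ is open, and one of the following holds:

i) $T$ is locally bounded on $\Omega$;

ii) $T$ is single-valued and locally Hölder continuous on $\Omega$ with exponent $\mu/2$, where $\mu\in\,]0,2]$;

iii) $T$ is maximally monotone.

The operator $A+B+C$ of [5] satisfies i) on $\operatorname{int}\operatorname{dom}C$. The generalized Lipschitz condition of [5, Assumption 1.vi] bounds $\|Az_1-Az_2\|^2$ by a combination, with continuous coefficients, of $\|z_1-z_2\|^\mu$ and powers of order at least two. It therefore implies ii) for $A$. Conversely, ii) implies that condition on every compact subset of $\Omega$.

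**Example 1** (Lines and spheres). On $\mathbb R$, the operator $\partial(|\cdot|^q/q)$ satisfies (1) with $\nu=2$, which is why we take $n\ge2$. In $\mathbb H$, let $Tz=\{z\}$ on the unit sphere and $Tz=\varnothing$ elsewhere. The premise of (1) forces $y=z$. Thus $T$ is uniformly pseudo-monotone for every $q$, and its domain has dimension $n-1$.

**Example 2** (A ridge). The operator $T(x,t)=\partial\|\cdot\|(x)\times\{-1\}$ is maximally monotone and bounded. Take $z=(0,t)$ and $\hat z=(0,-1)$. If $y=(x',t')$ satisfies the premise of (1), then $t'\le t$, and
$$\langle\hat y,y-z\rangle=\|x'\|+t-t'\ge\|y-z\|.$$
Hence $\Sigma_1(T)$ contains a line.

**Example 3** (Cantor functions). Let $q>1$. Let $F\colon\mathbb R\to[0,1]$ be the Cantor function of the central Cantor set with ratio $2^{-1/(q-1)}$, and set
$$A(x,t)=(F(x_1),\dots,F(x_d),-1).$$
This operator is monotone and Hölder continuous with exponent $q-1$, hence maximally monotone.

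For $m\ge3$, let $Y_m$ consist of the Cantor points whose binary address, cut into blocks of length $m$, has every block beginning with $01$. This self-similar set has dimension $(1-2/m)(q-1)$. Among any $m$ consecutive generations, a point $u\in Y_m$ has a sibling interval on its left and one on its right. Therefore $|F(u')-F(u)|\ge c_m|u'-u|^{q-1}$ for some $c_m>0$ and all $|u'-u|\le1$.

Let $z=(x,t)\in Y_m^d\times\mathbb R$ and $y=(x',t')\in\mathbb B(z,1)$, with $e=\langle Az,y-z\rangle\ge0$. Then
$$
\langle Ay,y-z\rangle=e+\langle Ay-Az,y-z\rangle\gtrsim e+\|x'-x\|^q\gtrsim\|y-z\|^q .
$$
Letting $m\to\infty$ gives $\dim_H\Sigma_q(A)\ge1+d(q-1)=\Delta(1)$.

## 4. Dimension bounds

### 4.1. Reduction to pieces

Call $E\subset\Sigma_q(T)$ a *piece* if there are orthonormal coordinates and an integer $M\ge1$ with the following properties. The diameter of $E$ is at most $1/(4M)$, and each $z\in E$ satisfies Definition 1 with
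$$
\nu=2/M,\qquad R=1/M,\qquad\hat z=\gamma\,(p,-1),\quad 0<\gamma\le M,\quad\|p\|<1 .
$$
We fix such a $\hat z$ for each $z=(x,t)\in E$, and denote by $\Gamma_E$ the resulting set of elements $(x,t,p)$. Subsets of pieces are pieces.

**Lemma 2.** *The set $\Sigma_q(T)$ is the union of a countable set and countably many pieces.*

*Proof.* Choose $\hat z$ for each point, and group the points according to an integer $M\ge\|\hat z\|$ for which $\nu=2/M$ and $R=1/M$ work. By (1), two distinct points of one group with $\hat z=0$ are more than $1/M$ apart. There are thus countably many such points.

By compactness of the sphere, finitely many coordinate systems suffice to write every nonzero vector as $\gamma(p,-1)$ with $\gamma>0$ and $\|p\|<1$. Group the remaining points by coordinate system, and cut each group into countably many sets of diameter at most $1/(4M)$. ∎

It therefore suffices to bound the upper box dimension of a piece. The bounds for $q=1$ follow by letting $q\downarrow1$, so we take $q>1$ when proving them.

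### 4.2. Results for operators on an open set

**Theorem 1.** *In the three cases of Assumption 1, the following hold, respectively:*

*i) $\dim_P(\Sigma_q(T)\cap\Omega)\le\Delta(q)$.*

*ii) If $\mu>2(q-1)$, then $\Sigma_q(T)\cap\Omega=\varnothing$. Otherwise, $\dim_P(\Sigma_q(T)\cap\Omega)\le\Delta(\min\{q,2(q-1)/\mu\})$.*

*iii) $\dim_P(\Sigma_q(T)\cap\Omega)\le\Delta(1)$.*

*Proof.* For the first claim in ii), let $z\in\Sigma_q(T)\cap\Omega$ and let $y\to z$ with $y\neq z$ and $y-z\perp Tz$. Then
$$\|y-z\|^q\lesssim\langle Ty-Tz,y-z\rangle\lesssim\|y-z\|^{1+\mu/2},$$
so $\mu\le2(q-1)$.

For the other claims, we may assume that the piece $E$ lies in a ball $\mathbb B(z_0,\rho)$, where $z_0\in E$ and $\rho$ is so small that $U=\mathbb B(z_0,10\rho)\subset\Omega$ and $T$ is bounded on $U$. In case ii), we may also assume that $Ty=\gamma(y)(p(y),-1)$ on $U$, with $\gamma$ positive and bounded and $p$ Hölder continuous with exponent $\mu/2$.

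In cases i) and ii) we first prove that, for $g,g'\in\Gamma_E$ and $\ell=\|x'-x\|$,
$$
\ell\lesssim\|p'-p\|^{1/(q-1)}+|D(g,g')|^{1/\kappa}, \tag{6}
$$
where $\kappa$ is the argument of $\Delta$ in the statement. The auxiliary points $y$ below lie within $2\|z'-z\|$ of the points at which (1) is applied. Hence they belong to $U$, and Definition 1 applies to them.

i) Let $e=\max\{|D(g,g')|,|D(g',g)|\}$ and $y=(z+z')/2-(0,e/2)$. Then $y$ satisfies the premise of (1) at both $z$ and $z'$. Choose $\hat y\in Ty$ and add the two conclusions. With (3), this gives
$$
\ell^q\lesssim\langle\hat y,2y-z-z'\rangle\lesssim e\le|D(g,g')|+\|p'-p\|\,\ell ,
$$
which implies (6) with $\kappa=q$.

ii) Let $y=(x',t+\langle p,x'-x\rangle)$. Then $\langle\hat z,y-z\rangle=0$ and $\|y-z'\|=|D(g,g')|$. By (1), we have $\ell^q\lesssim\langle p(y)-p,x'-x\rangle$, and hence
$$
\ell^{q-1}\lesssim\|p(y)-p\|\lesssim\|p'-p\|+|D(g,g')|^{\mu/2}.
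$$
This is (6) with $\kappa=2(q-1)/\mu$. Since case i) also applies, (6) holds with $\kappa=\min\{q,2(q-1)/\mu\}$.

We now deduce the bounds in i) and ii). Split $\Gamma_E$ into $\lesssim\delta^{-d(q-1)}$ sets in which the slopes differ by at most $\delta^{q-1}$. In each set choose an element $g_0$, and split again by cutting the range of $D(g_0,\cdot)$ into intervals of length $\delta^\kappa$. This yields $\lesssim\delta^{-s(\kappa)}$ parts.

Within a part, (5) gives $|D(g,g')|\le\delta^\kappa+\delta^{q-1}\ell$. By (6), the ratio $u=\ell/\delta$ then satisfies
$$u^\kappa\lesssim1+\delta^{q-\kappa}u.$$
For small $\delta$ this forces $u\lesssim1$, both when $1<\kappa\le q$ and when $\kappa=1<q$. Thus the points of each part lie in a plate of width $\lesssim\delta$ and thickness $\lesssim\delta^\kappa$. Lemma 1 gives $\overline{\dim}_BE\le\Delta(\kappa)$.

iii) Let $z\in E$, $Q=z+\hat z^\perp$ and $0<\delta\le\min\{1,\rho\}$. Take $v\perp\hat z$ with $\|v\|\le\delta^{q-1}/M$, and set $y=J_{T+\mathcal N_Q}(z+v)$. Then $y\in Q$, and $y+\hat y\in z+v+\mathbb R\hat z$ for some $\hat y\in Ty$. Consequently,
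$$
\|y-z\|^2+\langle\hat y,y-z\rangle=\langle v,y-z\rangle .
$$
The second term is nonnegative by monotonicity, so $\|y-z\|\le\|v\|\le1/M$. Now (1) gives $\|y-z\|^q\le M\|v\|\,\|y-z\|$, and therefore $\|y-z\|\le\delta$.

Since $J_T(y+\hat y)=y$ and $J_T$ is nonexpansive, the line $z+v+\mathbb R\hat z$ contains a segment of length $2\delta$ that lies in the closed set $J_T^{-1}(\mathbb B(z,2\delta))$. By Fubini's theorem, this set has volume $\gtrsim\delta^{1+d(q-1)}$. For $5\delta$-separated points of $E$, these sets are disjoint subsets of the bounded set $(\operatorname{Id}+T)(U)$. There are thus $\lesssim\delta^{-\Delta(1)}$ such points. ∎

### 4.3. Results for arbitrary operators

On an arbitrary domain the auxiliary points $y$ are unavailable, and Example 1 shows that (6) can fail. A set may resemble a convex hypersurface at some scales and obey (6) at others. We show that mixing the two behaviors does not increase the dimension.

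Let $q>1$ and $s=s(q)$. In this subsection, $K\ge1$ denotes a sufficiently large constant depending only on $n$ and $q$. Call a set $\Gamma$ of elements *admissible* if, for all $g,g'\in\Gamma$,
$$
D(g,g')\le0\quad\Longrightarrow\quad D(g',g)\ge\|x'-x\|^q. \tag{7}
$$
Say that $\Gamma$ has *size at most* $\rho$ if, for all $g,g'\in\Gamma$,
$$
\|x'-x\|\le\rho,\qquad\|p'-p\|\le\rho^{q-1},\qquad|D(g,g')|\le\rho^q .
$$
The dilation $(x,t,p)\mapsto(\rho x,\rho^qt,\rho^{q-1}p)$ preserves admissibility and multiplies sizes by $\rho$.

For $\delta\in\,]0,1]$, let $N(\delta)$ be the least integer such that every admissible set of size at most $1$ splits into at most $N(\delta)$ sets of size at most $\delta$. To bound it, split so that $x$ varies by at most $\delta/2$ and $p$ by at most $\delta^{q-1}$. Then choose $g_0$ in each part and cut the range of $D(g_0,\cdot)$ into intervals of length $\delta^q/2$. By (5),
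$$
N(\delta)\le K\delta^{-nq}\le K\delta^{-2n}. \tag{8}
$$
The function $N$ is nonincreasing, and dilation gives $N(\delta\delta')\le N(\delta)N(\delta')$. Hence the limit
$$
\omega=\lim_{\delta\downarrow0}\frac{\log N(\delta)}{\log(1/\delta)}
$$
exists and is finite.

Fix $L>1$, depending only on $q$, such that $(u-1)^q>2+u$ for all $u\ge L$. Let $\lambda\in\,]0,1/L[$, let $m\ge1$ be an integer, and set $\eta=\lambda^{2m}/16$. Note that $\eta\le\lambda^q/2$. An element $g$ of an admissible set $\Gamma$ is *flat at scale* $\rho$ if some $\tilde g\in\Gamma$ satisfies
$$
L\lambda\rho\le\|\tilde x-x\|\le\rho,\qquad\|\tilde p-p\|\le\eta\rho^{q-1},\qquad D(g,\tilde g)>0,\qquad D(\tilde g,g)>0. \tag{9}
$$

**Lemma 3.** *Let $\Gamma$ be admissible, and let $G\subset\Gamma$ have size at most $\rho$.*

*i) If no element of $G$ is flat at scale $\rho$, and the slopes in $G$ differ by at most $\eta\rho^{q-1}$, then $G$ splits into at most $K\lambda^{-q}$ sets of size at most $\lambda\rho$.*

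*ii) If every element of $G$ is flat at scale $\rho$, then $G$ splits into at most $KN(\lambda)\lambda^{-md}$ sets of size at most $\lambda^m\rho$.*

*Proof.* By dilation, we may take $\rho=1$.

i) Choose $g_0\in G$, and cut the range of $D(g_0,\cdot)$ into at most $5\lambda^{-q}$ intervals of length $\lambda^q/2$. Within each resulting part, (5) gives
$$|D(g,g')|\le\lambda^q/2+\eta\le\lambda^q.$$
Suppose that two elements of a part satisfy $\|x'-x\|\ge L\lambda$. Then both $D(g,g')$ and $D(g',g)$ are less than $\|x'-x\|^q$, so both are positive by (7). This makes $g$ flat, a contradiction.

Thus $x$ varies by at most $L\lambda$ in each part. Splitting into a bounded number of subsets reduces this to $\lambda$. The slopes already differ by at most $\eta\le\lambda^{q-1}$.

ii) First split $G$ into at most $N(\lambda)$ parts of size at most $\lambda$. Let $g,g'$ belong to one part, let $\tilde g$ be as in (9), and set $u=\|\tilde x-x\|/\lambda\ge L$. By (3) and (9), both $D(g,\tilde g)$ and $D(\tilde g,g)$ lie in $]0,\eta]$. By (4),
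$$
\begin{aligned}
D(g',\tilde g)&=D(g',g)+D(g,\tilde g)+\langle p-p',\tilde x-x\rangle\\
&\le\lambda^q(2+u)<\lambda^q(u-1)^q\le\|\tilde x-x'\|^q .
\end{aligned}
$$
Hence (7) forces $D(\tilde g,g')>0$. Using (4) again,
$$
D(g,g')=D(\tilde g,g')-D(\tilde g,g)-\langle p-\tilde p,x'-x\rangle\ge-2\eta. \tag{10}
$$
Since $g'$ is also flat, the same holds with $g$ and $g'$ exchanged. By (3), we get $\langle p'-p,x'-x\rangle\ge-4\eta$.

Set $\delta=\lambda^m$, and split each part into at most $K\delta^{-d}$ sets on which $x+p$ varies by at most $\delta/2$. On each of them,
$$
\|x'-x\|^2+\|p'-p\|^2\le\delta^2/4+8\eta=3\delta^2/4 .
$$
Thus $\|x'-x\|\le\delta$ and $\|p'-p\|\le\delta\le\delta^{q-1}$. Finally, (3) and (10) give $|D(g,g')|\le2\eta+3\delta^2/8\le\delta^q$. ∎

**Lemma 4.** *One has $\omega\le\max\{d,s\}$.*

*Proof.* We may assume $\omega>d$. Fix $\varepsilon\in\,]0,1[$. Choose $\lambda$ small, and then $m$ large, so that
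$$
N(\lambda)\le\lambda^{-\omega-\varepsilon^2},\qquad2K\le\lambda^{-\varepsilon^2},\qquad KN(\lambda)\le\lambda^{-m\varepsilon^2}.
$$
Let $\Gamma$ be admissible of size at most $1$, and let $k\ge1$. For $J\subset\{0,\dots,k-1\}$, let $\Gamma_J$ be the set of $g\in\Gamma$ that are flat at scale $\lambda^j$, $0\le j<k$, exactly when $j\in J$. Flatness always refers to the whole set $\Gamma$. We split each of these $2^k$ classes into sets of size at most $\lambda^k$.

First, suppose that $|J|\le\varepsilon k$. Split $\Gamma_J$ into at most $K\eta^{-d}\lambda^{-kd(q-1)}$ sets in which the slopes differ by at most $\eta\lambda^{k(q-1)}$. Then pass successively from size $\lambda^j$ to size $\lambda^{j+1}$, using Lemma 3.i) when $j\notin J$ and (8) when $j\in J$. The number of sets obtained is at most
$$
K^{k+1}\eta^{-d}\lambda^{-k(s+2n\varepsilon)}. \tag{11}
$$

Second, suppose that $|J|>\varepsilon k$. Start at $j=0$. If $j\in J$, use Lemma 3.ii) and replace $j$ by $j+m$. Otherwise, use the definition of $N(\lambda)$ and replace $j$ by $j+1$. Stop as soon as $j\ge k$.

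If there are $a$ steps of length one outside $J$ and $b$ steps starting in $J$, then $a+mb<k+m$ and $a\le(1-\varepsilon)k$. The number of sets obtained is at most $\lambda^{-e}$, where
$$
e=a(\omega+\varepsilon^2)+mb(d+\varepsilon^2)\le(k+m)(d+\varepsilon^2)+(1-\varepsilon)k(\omega-d). \tag{12}
$$

The bounds (11) and (12) do not depend on $\Gamma$. Summing over $J$ bounds $N(\lambda^k)$, and letting $k\to\infty$ gives
$$
\omega\le\max\big\{s+2n\varepsilon+\varepsilon^2,\ \ d+2\varepsilon^2+(1-\varepsilon)(\omega-d)\big\}.
$$
When $2\varepsilon<\omega-d$, the second term is smaller than $\omega$. Letting $\varepsilon\downarrow0$ gives $\omega\le s$. ∎

We can now prove the main bound.

**Theorem 2.** *For every operator $T\colon\mathbb H\to2^{\mathbb H}$ and every $q\in[1,2[$,*
$$
\dim_P\Sigma_q(T)\le\max\{n-1,\Delta(q)\}=
\begin{cases}
n-1&\text{if }q\le2-2/n,\\[2pt]
n-\dfrac{(n-1)(2-q)}{q}&\text{if }q\ge2-2/n.
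\end{cases}
$$
*In particular, this bound holds for the domain of every uniformly pseudo-monotone operator with modulus $q$.*

*Proof.* Let $E$ be a piece. For $g,g'\in\Gamma_E$ with $D(g,g')\le0$, implication (1) gives $D(g',g)\ge M^{-2}\|x'-x\|^q$. Hence
$$\{(x,M^2t,M^2p):(x,t,p)\in\Gamma_E\}$$
is admissible, and it has finite size.

Let $s'>\max\{d,s\}$. By Lemma 4 and dilation, this set splits into $\lesssim\delta^{-s'}$ sets of size at most $\delta$. Thus $E$ is covered by $\lesssim\delta^{-s'}$ plates of width $\delta$ and thickness $\delta^q$. Lemma 1 gives $\overline{\dim}_BE\le d+(s'-d)/q$. Let $s'\downarrow\max\{d,s\}$ and apply Lemma 2. The two cases follow because $s=1+n(q-1)\ge d$ exactly when $q\ge2-2/n$. ∎

**Corollary 1.** *If an operator on a real Hilbert space is uniformly pseudo-monotone with modulus $q<2$ and has a convex domain, then this domain lies in a line.*

*Proof.* Otherwise the domain contains a nondegenerate triangle. Restrict the operator to the plane of the triangle, and project its values orthogonally onto the direction space of that plane. This preserves (1). Theorem 2 with $n=2$ then gives $2\le3-2/q$, which is false. ∎

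**Remark 2.** In [5], $\operatorname{dom}C$ is convex. Hence the case $q<2$ of [5, Theorem 3] applies only to problems posed on an interval. The variant given in the remark following that theorem imposes growth only at the solution, and it is not restricted in this way.

## 5. Extremal operators

In this section we construct operators that attain the remaining bounds.

**Theorem 3.** *Let $1<\kappa\le q<2$. There exist a pseudo-monotone operator $A\colon\mathbb H\to\mathbb H$ and a compact set $Z\subset\Sigma_q(A)$ such that:*

*i) $A$ is Hölder continuous with exponent $(q-1)/\kappa$ on bounded sets;*

*ii) the restriction of $A$ to $Z$ is uniformly pseudo-monotone with modulus $q$;*

*iii) $\dim_HZ=\Delta(\kappa)$.*

### 5.1. Construction

The operator will be normal to a nested family of convex epigraphs, which we define through their conjugates. Set $r=q/(q-1)>2$ and, for $k\ge1$,
$$
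\delta_k=2^{-k/(q-1)},\qquad\tau_k=\delta_k^\kappa,\qquad w_k=\frac{\delta_k}{4d\,k^{2r}} .
$$
Note that $2^{-k}\delta_k=\delta_k^q=2^{-kr}$, $w_{k+1}\le w_k/2$ and $\tau_{k+1}\le\tau_k/2$.

Let $\Lambda$ be the piecewise affine interpolant of $u\mapsto u^2$ at the integers, and let $\chi(u)=\operatorname{dist}(u,2\mathbb Z)$. For $|\xi|\le1/2$, the function $\Lambda+\xi\chi$ is convex and affine between consecutive integers. At each integer, its slope jumps by an amount in $[1,3]$.

For $1\le i\le d$ and $k\ge1$, let $\xi_{i,k}\colon\mathbb R\to[-1/2,1/2]$ be continuous and affine between consecutive points of $\tau_k\mathbb Z$. The values at all these nodes are drawn independently and uniformly from $[-1/2,1/2]$. Define
$$
h_i(u,\sigma)=\sum_{k\ge1}w_k2^{-k}\big(\Lambda+\xi_{i,k}(\sigma)\chi\big)(2^ku),\qquad h(p,\sigma)=\sum_{i=1}^dh_i(p_i,\sigma).
$$
Since $c_0=\sum_kw_k2^k$ is finite, $h(\cdot,\sigma)$ is a finite convex function and $h(p,\sigma)-c_0\|p\|^2$ is uniformly bounded. All constants in this section are independent of the random draw. Finally, let
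$$
P=\big\{u\in[0,1]:\operatorname{dist}(2^ku,\mathbb Z)\ge1/(8k^2)\ \text{for all }k\ge1\big\}.
$$
This compact set has measure at least $1-\sum_k1/(4k^2)>1/2$.

**Lemma 5.** *The following hold, with derivatives taken with respect to $p$.*

*i) $|h(p,\sigma)-h(p,\sigma')|\le|\sigma-\sigma'|/2$.*

*ii) There is an integer $j_0\ge1$ such that, for $j\ge1$, $x\in\partial h(p,\sigma)$ and $x'\in\partial h(p',\sigma')$,*
$$
\|p'-p\|_\infty>2^{-j}\ \text{ and }\ |\sigma'-\sigma|\le\tau_{j+j_0}\quad\Longrightarrow\quad\|x'-x\|\ge w_j/2 .
$$
*In particular, $h(\cdot,\sigma)$ is strictly convex.*

*iii) At each $p\in P^d$, the function $h(\cdot,\sigma)$ has a gradient $X(p,\sigma)$, given by*
$$
X_i(p,\sigma)=\sum_{k\ge1}w_k\big(\Lambda'+\xi_{i,k}(\sigma)\chi'\big)(2^kp_i). \tag{13}
$$
*Moreover, $h(p+v,\sigma)-h(p,\sigma)-\langle X(p,\sigma),v\rangle\lesssim\|v\|^r$ for all $v\in\mathbb R^d$.*

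*Proof.* i) The function $\xi_{i,k}$ is $\tau_k^{-1}$-Lipschitz and $0\le\chi\le1$. Since $\kappa\le q$,
$$d\sum_kw_k2^{-k}/\tau_k\le\tfrac14\sum_kk^{-2r}\le\tfrac12.$$

ii) If $|\sigma-\sigma'|\le\tau_l$, then $h_i(\cdot,\sigma)-h_i(\cdot,\sigma')$ is Lipschitz with constant
$$\sum_kw_k\min\{1,\tau_l/\tau_k\}\le K_0w_l,$$
where $K_0$ does not depend on $l$. Indeed, the terms with $k\ge l$ sum to at most $2w_l$. For $k<l$,
$$
w_k\tau_l/\tau_k\le w_l\,(1+l-k)^{2r}\,2^{-(l-k)(\kappa-1)/(q-1)},
$$
and these factors are summable because $\kappa>1$.

Choose $j_0$ with $2^{j_0}\ge2K_0$. By symmetry, assume $p_i'-p_i>2^{-j}$ for some $i$. The interval $]p_i,p_i'[$ contains a point of $2^{-j}\mathbb Z$, where the slope of $h_i(\cdot,\sigma)$ jumps by at least $w_j$. Therefore $x_i'-x_i\ge w_j-K_0w_{j+j_0}\ge w_j/2$.

iii) The series (13) converges uniformly, since its terms are $O(w_k2^k)$. Consider the first-order remainder of $\Lambda+\xi\chi$ at $2^kp_i$, for an increment of length $y=2^k|v_i|$. It vanishes if $y\le1/(8k^2)$. Otherwise, it is at most
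$$3y(y+1)\le6(8k^2)^{r-1}y^r.$$
After multiplication by $w_k2^{-k}$, it is $\lesssim k^{-2}|v_i|^r$. Summing over $k$ and $i$ proves the claim. ∎

Now define
$$
\Phi(x,\sigma)=\sigma+\sup_{p\in\mathbb R^d}\{\langle p,x\rangle-h(p,\sigma)\}.
$$
The function $h(\cdot,\sigma)$ is strictly convex with uniform quadratic growth. Hence $\Phi(\cdot,\sigma)$ is finite, convex and differentiable, and its gradient is bounded on bounded sets, uniformly in $\sigma$. By Lemma 5.i),
$$
\tfrac12(\sigma-\sigma')\le\Phi(x,\sigma)-\Phi(x,\sigma')\le\tfrac32(\sigma-\sigma')\qquad\text{for }\sigma\ge\sigma'. \tag{14}
$$
Thus each $z=(x,t)$ determines a unique $\sigma(z)$ with $t=\Phi(x,\sigma(z))$, and $z\mapsto\sigma(z)$ is Lipschitz on bounded sets. Set
$$
p(z)=\nabla_x\Phi(x,\sigma(z)),\qquad Az=(p(z),-1),\qquad Z=\{z:p(z)\in P^d,\ \sigma(z)\in[0,1]\}.
$$
Recall that $p=\nabla_x\Phi(x,\sigma)$ if and only if $x\in\partial h(p,\sigma)$. Hence $Z$ is the image of $P^d\times[0,1]$ under the continuous map
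$$
\zeta(p,\sigma)=\big(X(p,\sigma),\ \Phi(X(p,\sigma),\sigma)\big).
$$
In particular, $Z$ is compact and lies in a ball independent of the draw.

### 5.2. Proof of Theorem 3

i) Let $z,z'$ lie in a bounded set, with parameters $(p,\sigma)$ and $(p',\sigma')$, where $p\ne p'$. Let $j\ge1$ be the least integer with $\|p'-p\|_\infty>2^{-j}$, so that $\|p'-p\|\lesssim2^{-j}$. By Lemma 5.ii), either $|\sigma'-\sigma|>\tau_{j+j_0}$, or $\|x'-x\|\ge w_j/2\gtrsim\tau_j$. In both cases,
$$
\|z'-z\|\gtrsim\tau_j\gtrsim\|p'-p\|^{\kappa/(q-1)} .
$$

ii) Let $g=(x,t,p)$ and $g'=(x',t',p')$ correspond to any two points $z,z'$. Suppose that $\langle Az,z'-z\rangle\ge0$, that is, $D(g,g')\le0$. By convexity,
$$\Phi(x',\sigma')=t'\le t+\langle p,x'-x\rangle\le\Phi(x',\sigma),$$
so $\sigma'\le\sigma$. By convexity and (14),
$$
\langle Az',z'-z\rangle=D(g',g)\ge\Phi(x,\sigma)-\Phi(x,\sigma')\ge\tfrac12(\sigma-\sigma')\ge0. \tag{15}
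$$
Thus $A$ is pseudo-monotone on $\mathbb H$.

Suppose moreover that $z\in Z$. Taking conjugates in Lemma 5.iii) gives a constant $c>0$ such that
$$\Phi(x',\sigma)\ge t+\langle p,x'-x\rangle+c\|x'-x\|^q.$$
With (14) and (15), this yields
$$
3\langle Az',z'-z\rangle\ge\Phi(x',\sigma)-t'\ge|D(g,g')|+c\|x'-x\|^q .
$$
Since $\|z'-z\|\lesssim|D(g,g')|+\|x'-x\|$, the right-hand side is $\gtrsim\|z'-z\|^q$, uniformly for $z\in Z$ and $z'$ in a bounded set. This proves both $Z\subset\Sigma_q(A)$ and ii).

iii) The upper bound follows from i) and Theorem 1.ii). We show that the lower bound holds almost surely.

For distinct $(p,\sigma)$ and $(p',\sigma')$ in $P^d\times[0,1]$, let $j\ge1$ be the least integer such that $\|p'-p\|_\infty>2^{-j}$ or $|\sigma'-\sigma|>\tau_j$. The pairs with a given $j$ form a set of Lebesgue measure $\lesssim2^{-jd}\tau_j=\delta_j^{s(\kappa)}$. Let $z,z'$ be the images of such a pair under $\zeta$. We claim that
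$$
\|z'-z\|\gtrsim\tau_j\qquad\text{and}\qquad\mathbb P(\|z'-z\|\le\rho)\lesssim(\rho/w_j)^d\quad\text{for all }\rho>0. \tag{16}
$$
The first inequality follows from i) and the Lipschitz continuity of $\sigma(\cdot)$.

For the second, suppose first that $|\sigma'-\sigma|\le\tau_{j+j_0}$. Then $\|p'-p\|_\infty>2^{-j}$, so Lemma 5.ii) gives $\|z'-z\|\ge w_j/2$ for every draw, and the inequality follows.

Otherwise, put $k=j+j_0+1$, so that $|\sigma'-\sigma|>2\tau_k$. Take a node of $\tau_k\mathbb Z$ nearest to $\sigma$. Its interpolation weight is at least $1/2$ at $\sigma$ and zero at $\sigma'$. Condition on all random values except those of $\xi_{1,k},\dots,\xi_{d,k}$ at this node. Since $\chi'=\pm1$ in (13), the coordinates of $x'-x$ are then independent and uniform on intervals of length at least $w_k/2\gtrsim w_j$. This proves (16).

Integrating the distribution function in (16), we obtain
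$$
\mathbb E\,\|z'-z\|^{-\beta}\lesssim
\begin{cases}
w_j^{-\beta}&\text{if }0<\beta<d,\\
w_j^{-d}\,\tau_j^{d-\beta}&\text{if }\beta>d.
\end{cases}
$$
Let $\pi$ be the image under $\zeta$ of Lebesgue measure on $P^d\times[0,1]$. By Tonelli's theorem,
$$
\mathbb E\iint\|z'-z\|^{-\beta}\,d\pi\,d\pi\lesssim\sum_{j\ge1}j^{2rd}
\begin{cases}
\delta_j^{\,s(\kappa)-\beta}&\text{if }0<\beta<d,\\
\delta_j^{\,s(\kappa)-d-\kappa(\beta-d)}&\text{if }\beta>d.
\end{cases}
$$
The series converges whenever $\beta<\Delta(\kappa)$ and $\beta\ne d$. Taking a sequence of such $\beta$ increasing to $\Delta(\kappa)$ shows that $\dim_HZ\ge\Delta(\kappa)$ almost surely. ∎

### 5.3. Sharpness of the bounds

**Corollary 2.** *Each dimension bound in Theorem 1 equals $\dim_H\Sigma_q(T)$ for some pseudo-monotone operator $T$ of the corresponding class, with $\Omega=\mathbb H$. The bound in Theorem 2 equals $\dim_H\operatorname{dom}T$ for some uniformly pseudo-monotone operator with modulus $q$ that is single-valued and continuous on its compact domain.*

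*Proof.* For $q=1$, use Examples 1 and 2. Let $q>1$.

For Theorem 1.i), use Theorem 3 with $\kappa=q$. For Theorem 1.ii) with $\mu<2(q-1)$, use Theorem 3 with $\kappa=\min\{q,2(q-1)/\mu\}>1$. For $\mu=2(q-1)$, and for Theorem 1.iii), use Example 3.

For Theorem 2, use Example 1 if $q\le2-2/n$. Otherwise, use the restriction of $A$ to $Z$ in Theorem 3, with $\kappa=q$. ∎

**Remark 3.** The operator in Theorem 3 is normal to the sublevel sets of the locally Lipschitz quasi-convex function $-\sigma(\cdot)$, so the extremal behavior already occurs in minimization problems. However, no multiple of it by a positive continuous function is monotone. Such a multiple would be maximally monotone with the same set $\Sigma_q$, contradicting Theorem 1.iii) because $\Delta(\kappa)>\Delta(1)$.

## 6. Conclusion

In this paper, we have determined how large a set can carry uniform pseudo-monotonicity with modulus $q<2$. Convex domains are at most one-dimensional. Among general domains, spheres have maximal dimension up to $q=2-2/n$, and fractal sets exceed them beyond this value. For operators on open sets, the optimal dimension is the explicit function (2) of the two exponents $q$ and $\mu$ used in [5].

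One endpoint question remains. The proof of Theorem 1 gives $\sigma$-finite Hausdorff measure in the critical dimension, whereas Lemma 4 loses an arbitrarily small power. We do not know whether $\sigma$-finiteness also holds in Theorem 2.
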